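# A One-Variable Proof of Zero-Shot Composition in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has solved a few tasks should be able to solve their logical combinations without retraining. Nangue Tasse, James and Rosman (2025) make this precise for goal-reaching tasks: the map sending a task to its optimal *world value function* is a homomorphism of lattices, De Morgan algebras and Boolean algebras. Their proof uses a mastery theorem, an optimal policy common to all tasks, and two Bellman calculations. We derive the result from one formula. Each entry of a world value function is a non-decreasing convex function of a single number, the reward at the goal, and this function is the same for every task. The lattice and Boolean theorems follow in a few lines, for every discount factor and every penalty. The printed statements need two qualifications, as we show by counterexample: one on terminal rewards that depend on the action, and one on negation with non-binary rewards. For the latter we give a necessary and sufficient condition.

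## 1. Introduction

Learning a task by reinforcement is expensive, so it is useful to build solutions to new tasks out of solutions to old ones. *Composition* does this by combining value functions directly [Todorov, 2009; van Niekerk et al., 2019]. Consider a delivery robot that has learned to stop at any dock with a charger (*Charger*) and at any covered dock (*Covered*). We would like it to solve *Charger* `AND` *Covered*, or *Charger* `AND` (`NOT` *Covered*), with no more experience.

Nangue Tasse et al. [2025], henceforth NJR, achieve this with world value functions (WVFs), which store one value function per goal. Their main result (Theorems 3–5) says that composing optimal WVFs gives the optimal WVF of the composed task. To prove it, they first study how optimal policies behave and then verify Bellman equations.

A shorter route is available. Once the robot has picked a dock to aim for, the only thing that distinguishes one task from another is the reward $x$ at that dock. Its optimal value is therefore $f(x)$, for a non-decreasing function $f$ that does not depend on the task. Every such function commutes with maxima and minima, so there is no need to compute $f$ or to find an optimal policy. Our contributions are the following:

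1. *Lattice and Boolean composition (Sections 3.1 and 3.3):* We prove NJR's Theorems 3 and 5, and the isomorphism of their Theorem 6, with no Bellman equation, no mastery and no bound on the penalty.

2. *De Morgan composition (Section 3.2):* We determine exactly when NJR's Theorem 4 holds, and verify the condition for the two families of tasks that they use.

3. *Limits of the result (Section 4):* We show that the printed statements are false on their broadest reading, so that no proof can cover them verbatim. All three can fail if the terminal reward depends on which action ends the episode. We exclude this in Assumption 1, and then relax the assumption to a form that is essentially necessary. Even under Assumption 1, their Theorem 4 fails without the condition of Section 3.2.

Section 2 fixes the setting, Section 3 states the results, Section 4 examines the assumptions, and Section 5 compares the argument with earlier ones. All proofs are in Appendix A, and the main result takes up only Section A.1.

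## 2. Preliminaries

Tasks are Markov decision processes that share a state space $\mathcal S$, an action space $\mathcal A$, deterministic dynamics and a discount factor $\gamma\in[0,1]$. A task $M$ is specified by its rewards $R_M(s,a)$. Like NJR, we take $\mathcal S$ and $\mathcal A$ to be finite for definiteness.

A pair $(s,a)$ is *terminal* if it leads to an absorbing state, where the episode stops. Absorbing states are not counted in $\mathcal S$. The *goals* $\mathcal G\subseteq\mathcal S$ are the states that have a terminal action. A policy is *proper* if it terminates from every state.

**Definition 1** *A set of tasks is goal-reaching if the tasks agree on all non-terminal rewards and each has a proper optimal policy.*

When $\gamma=1$, we keep NJR's standing assumption that never terminating has return $-\infty$. Let $\Pi$ be the set of deterministic stationary policies, restricted to the proper ones when $\gamma=1$. We use one textbook fact: whatever the terminal rewards, the action values $Q^\pi$ of policies in $\Pi$ are finite, and the optimal action values are $Q^*=\max_{\pi\in\Pi}Q^\pi$ [Bertsekas & Tsitsiklis, 1991; Puterman, 1994].

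The following assumption is in force everywhere except in Section 4.1.

**Assumption 1** *In each task $M$, all terminal actions at a goal $g$ have the same reward, written $r_M(g)$.*

It holds automatically when a single "done" action ends the episode, as in NJR's bin-packing and Four Rooms domains. It is also implicit in their identification of Boolean tasks with sets of goals.

### 2.1 Task Algebras

A *lattice of tasks* is a set $\mathcal M$ closed under the pointwise operators

$$R_{M\vee N}=\max\{R_M,R_N\},\qquad R_{M\wedge N}=\min\{R_M,R_N\}.$$

It is a *De Morgan algebra* if it also has a least task $\mathcal M_{INF}$ and a greatest task $\mathcal M_{SUP}$, called the *bounds*, and is closed under

$$R_{\neg M}=R_{SUP}+R_{INF}-R_M.$$

It is a *Boolean algebra* if, in addition, $M\wedge\neg M=\mathcal M_{INF}$ and $M\vee\neg M=\mathcal M_{SUP}$ for every $M$. Restricting these definitions to terminal pairs gives

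$$r_{M\vee N}=\max\{r_M,r_N\},\qquad r_{M\wedge N}=\min\{r_M,r_N\},\qquad r_{\neg M}=r_{SUP}+r_{INF}-r_M. \tag{1}$$

### 2.2 World Value Functions

Fix a *penalty* $\bar R_{MIN}\in\mathbb R$, shared by all tasks. Its value is arbitrary unless we say otherwise.

**Definition 2** *The extended reward $\bar R_M(s,g,a)$ is $\bar R_{MIN}$ if $(s,a)$ is terminal and $s\ne g$, and is $R_M(s,a)$ otherwise. Summing along the episode that starts with $(s,a)$ and then follows $\pi$, put*

$$\bar Q^\pi_M(s,g,a)=\sum_{t\ge0}\gamma^t\bar R_M(s_t,g,a_t),\qquad \bar Q^*_M(s,g,a)=\max_{\pi\in\Pi}\bar Q^\pi_M(s,g,a).$$

*The function $\bar Q^*_M$ is the optimal WVF of $M$.*

For a given entry $(s,g,a)$, we say that $\pi$ *ends at $g$* if this episode takes a terminal action at $g$, and that $\pi$ is *optimal for $M$* if it attains the maximum.

Let $\bar{\mathcal Q}^*=\{\bar Q^*_M:M\in\mathcal M\}$. WVFs are composed by pointwise maximum ($\vee$), pointwise minimum ($\wedge$), and $\neg\bar Q^*=\bar Q^*_{SUP}+\bar Q^*_{INF}-\bar Q^*$. We study the surjection

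$$H:\mathcal M\to\bar{\mathcal Q}^*,\qquad H(M)=\bar Q^*_M.$$

The axioms of distributive lattices, De Morgan algebras and Boolean algebras are equations. Hence, if $H$ preserves the operators, then $\bar{\mathcal Q}^*$ is closed under them and inherits the axioms from $\mathcal M$.

## 3. Composition Through One Variable

We fix an entry $(s,g,a)$ and let the task vary. The value of each policy is then a line in the goal reward, and the optimal value is the highest of these lines.

**Lemma 1** *Let $\mathcal M$ be a set of goal-reaching tasks and fix $(s,g,a)$. There are numbers $c_\pi\in\mathbb R$ and $w_\pi\in[0,1]$, independent of $M$, such that $\bar Q^\pi_M(s,g,a)=c_\pi+w_\pi r_M(g)$. Consequently,*

$$\bar Q^*_M(s,g,a)=f\big(r_M(g)\big),\qquad\text{where}\quad f(x)=\max_{\pi\in\Pi}\,(c_\pi+w_\pi x). \tag{2}$$

### 3.1 Lattices

No line has negative slope, so $f$ is non-decreasing. This is all that disjunction and conjunction require.

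**Theorem 1** *Let $\mathcal M$ be a lattice of goal-reaching tasks. Then for all $M,N\in\mathcal M$,*

$$\bar Q^*_{M\vee N}=\bar Q^*_M\vee\bar Q^*_N\qquad\text{and}\qquad \bar Q^*_{M\wedge N}=\bar Q^*_M\wedge\bar Q^*_N,$$

*and $H$ is an isomorphism of lattices.*

### 3.2 De Morgan Algebras

Write $\ell=r_{INF}(g)$, $u=r_{SUP}(g)$, $x=r_M(g)$ and $y=r_{\neg M}(g)$. By (2), the identity $\bar Q^*_{\neg M}=\neg\bar Q^*_M$ at the entry $(s,g,a)$ reads

$$f(x)+f(y)=f(\ell)+f(u). \tag{3}$$

Since $x+y=\ell+u$, this holds when $x$ is an endpoint of $[\ell,u]$, and also when $f$ is affine on $[\ell,u]$. These turn out to be the only cases. Call a goal $g$ *graded* if some task has $r_{INF}(g)<r_M(g)<r_{SUP}(g)$.

**Theorem 2** *Let $\mathcal M$ be a De Morgan algebra of goal-reaching tasks. Then $H$ preserves negation, and so is an isomorphism of De Morgan algebras, if and only if at every entry $(s,g,a)$ with $g$ graded, some policy is optimal for both bounds.*

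NJR use two families of tasks: discounted tasks with zero non-terminal rewards, and undiscounted shortest-path tasks. For the second we need their notion of mastery, which we require from every start state. A task has *mastery* if, at each entry $(s,g,a)$ where some policy ends at $g$, some optimal policy ends at $g$.

**Proposition 1** *The condition of Theorem 2 holds in each of the following cases:*

*(i) the non-terminal rewards are zero and $\bar R_{MIN}\le0\le r_{INF}$;*

*(ii) $\gamma=1$ and $\mathcal M_{INF}$ has mastery.*

*Moreover, when $\gamma=1$, every task has mastery if $\bar R_{MIN}\le(R_{MIN}-R_{MAX})D$. Here $[R_{MIN},R_{MAX}]$ contains $0$ and all task rewards, and $D$ bounds the number of transitions, including the terminal one, that a policy in $\Pi$ makes from any state.*

This is NJR's penalty bound, except that we count terminal transitions in the reward range and in $D$, and require the range to contain $0$. One can always take $D=|\mathcal S|$.

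**Example 1** *Suppose that the shortest episode starting with $(s,a)$ and ending at $g$ has $d$ non-terminal steps. On $[\ell,u]$, NJR's bin-packing domain has $f(x)=0.95^d x$. Their Four Rooms domain, with the penalty above, has $f(x)=x-0.1d$. Both functions are affine.*

### 3.3 Boolean Algebras

In a Boolean algebra, $x$ and $y$ are $\ell$ and $u$ in some order. The two sides of (3) then have the same terms, whatever $f$ may be.

**Theorem 3** *Let $\mathcal M$ be a Boolean algebra of goal-reaching tasks. Then $H$ is an isomorphism of Boolean algebras.*

### 3.4 Solving Composed Tasks

To act in a composed task, the agent needs its ordinary action values. We include NJR's Theorem 1, with a direct proof, so that the zero-shot guarantee is self-contained.

**Proposition 2** *Let $M$ be a goal-reaching task with $\bar R_{MIN}\le r_M$. Then $Q^*_M(s,a)=\max_{g\in\mathcal G}\bar Q^*_M(s,g,a)$ for all $(s,a)$.*

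Lemma 1 does not depend on finiteness or determinism: with stochastic dynamics, one replaces $c_\pi$ and $w_\pi$ by their expectations. The statements about operators in Theorems 1–3 therefore hold for continuous spaces and stochastic dynamics too, provided the values are finite and the optima are attained. Propositions 1 and 2 do use determinism.

## 4. Investigating the Assumptions

Every environment in this section is deterministic and acyclic, with two actions $a$ and $b$. All policies are proper, so the tasks satisfy NJR's Definition 7.

### 4.1 Action-Dependent Terminal Rewards

If Assumption 1 is simply dropped, NJR's Theorems 3–5 all fail.

**Example 2** *Let $\gamma>0$. Both actions lead from $s$ to $g$ with reward $0$, and both are terminal at $g$. The four tasks with $(R(g,a),R(g,b))\in\{0,1\}^2$ form a Boolean algebra. For $M=(1,0)$ and $N=(0,1)$,*

$$\bar Q^*_M(s,g,a)=\bar Q^*_N(s,g,a)=\gamma,\qquad\text{but}\qquad\bar Q^*_{M\wedge N}(s,g,a)=0.$$

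Here the *best* terminal rewards violate (1). When they satisfy it, our proof still applies.

**Proposition 3** *Drop Assumption 1. Let $r_M(g)$ be the largest terminal reward of $M$ at $g$, and let $\hat M$ be the task obtained by paying $r_M(g)$ for every terminal action at $g$.*

*(i) If $r_{M\wedge N}=\min\{r_M,r_N\}$ for all $M,N$, then Theorems 1 and 3 hold. If the third identity in (1) also holds, then so does Theorem 2, with its condition applied to the tasks $\hat M$.*

*(ii) Conversely, suppose that $\gamma>0$, that $M\wedge N$ has mastery, and that $\bar Q^*_{M\wedge N}=\bar Q^*_M\wedge\bar Q^*_N$. Then $r_{M\wedge N}(g)=\min\{r_M(g),r_N(g)\}$ at every goal $g$ that some transition enters.*

### 4.2 Negation with Graded Rewards

NJR's Theorem 4 can fail even under Assumption 1, and even when every task has mastery.

**Example 3** *Let $\gamma=1/2$. Both actions lead from $s$ to $s_1$. From $s_1$, action $a$ leads to $g$ and action $b$ leads to $s_2$. Both actions lead from $s_2$ to $g$, and both are terminal at $g$ with reward $x$. The pair $(s_1,b)$ has reward $2$, and the other non-terminal rewards are $0$. At the entry $(s,g,a)$,*

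$$f(x)=\max\{x/4,\;1+x/8\}.$$

*The tasks $x\in\{0,8,16\}$ form a De Morgan algebra and have values $1,2,4$. The middle task is its own negation and has value $2$, but its negated WVF has value $4+1-2=3$.*

*If instead all non-terminal rewards are $0$, then $f(x)=\max\{x/4,x/8\}$. The tasks $x\in\{-8,0,8\}$ have values $-1,0,2$, and (3) fails again.*

Every policy in Example 3 ends at $g$, so mastery holds, but the best route depends on the task. The step in NJR's proof that fails is their Lemma 2, which infers a common optimal policy from mastery.

In the undiscounted case, the penalty cannot be chosen from the non-terminal rewards alone.

**Example 4** *Modify Example 3 by taking $\gamma=1$, making both actions at $s_2$ terminal with reward $0$, and setting every non-terminal reward to $-1$. Then $f(x)=\max\{x,\bar R_{MIN}\}-2$. Whatever the penalty, (3) fails for the middle one of the three tasks $x\in\{\bar R_{MIN}-1,\;\bar R_{MIN},\;\bar R_{MIN}+1\}$.*

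## 5. Related Works

We compare the argument with earlier proofs of logical composition, and then with work on optimal values as functions of the reward.

### 5.1 Proofs of Logical Composition

Exact disjunction in standard reinforcement learning is due to van Niekerk et al. [2019]. The homomorphism for all three operators first appears in Nangue Tasse et al. [2020], for undiscounted tasks. That paper argues that optimal goal-conditioned policies do not depend on the task, and then writes the optimal value as a shared path return plus a terminal reward (see also Nangue Tasse et al. [2022b]). This decomposition is the closest antecedent of Lemma 1, and corresponds to the case in which $f$ is a single line.

NJR allow discounting. They observe that WVFs are ordered, goal by goal, by the terminal reward (their Lemma 1), so the monotonicity behind our Theorem 1 is their idea. They obtain the lattice theorem from it through a Bellman expansion. They reach the Boolean theorem through the De Morgan theorem, which rests on a Bellman fixed-point argument, a common optimal policy and mastery. The penalty estimate in our Proposition 1 is adapted from their mastery proof.

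For binary rewards, Nangue Tasse et al. [2022a] note that each goal slice of a WVF equals the corresponding slice for one of the two bounds, and they extend the Boolean framework to stochastic tasks. The same observation underlies NJR's Section 5.4. Terrés-Caballero and van Hoof [2026] formalise it for deterministic undiscounted tasks and use it to compose by selecting slices. It is the two-valued case of (2), and we claim no novelty for that case. It does not cover the real-valued rewards of the lattice and De Morgan theorems.

In contrast to the earlier decomposition, ours is applied to *every* policy before any optimisation, when it is immediate from the definitions. It then gives all three theorems without a Bellman equation. The size of the penalty and the routes taken by optimal policies play no part in Theorems 1 and 3.

### 5.2 Optimal Values as Functions of the Reward

It is standard that the value of a policy is linear in the reward, and that the optimal value is therefore monotone and convex [see, e.g., Turner, 2022, Appendix F.2]. Successor features rely on this linearity [Barreto et al., 2017], and $w_\pi$ is the successor feature of termination at $g$. Adamczyk et al. [2023] derive inequalities for broad classes of reward compositions. We obtain equalities because each entry of a WVF depends on only one task-dependent number, and any two numbers are comparable.

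## 6. Conclusion

Zero-shot composition follows from the formula $\bar Q^*_M(s,g,a)=f(r_M(g))$. Disjunction and conjunction are preserved because $f$ is non-decreasing. Boolean negation is preserved because it exchanges two arguments of $f$. Negation of graded rewards is preserved exactly when $f$ is affine between the bounds. Where it is not, the convexity of $f$ shows that the negated WVF is an upper bound on the true one. How much a policy derived from this bound can lose is a natural next question.

## Appendix A. Proofs

### A.1 The Composition Theorems

**Lemma 1** *(The value of each policy is a line in $r_M(g)$.)*

**Proof** The episode generated by $(s,a)$ and $\pi$ does not depend on the task. Each of its extended rewards is either a shared non-terminal reward or the penalty, with one exception: if $\pi$ ends at $g$ at time $T$, then the last reward is $r_M(g)$. Put $w_\pi=\gamma^T$ in that case and $w_\pi=0$ otherwise, and let $c_\pi$ be the discounted sum of all the other rewards. Maximising over $\pi$ gives (2). ■

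**Theorem 1** *($H$ is an isomorphism of lattices.)*

**Proof** Fix $(s,g,a)$. Since every $w_\pi\ge0$, the function $f$ is non-decreasing. Hence, for $p=r_M(g)$ and $q=r_N(g)$,

$$f(\max\{p,q\})=\max\{f(p),f(q)\},\qquad f(\min\{p,q\})=\min\{f(p),f(q)\}.$$

By (1) and (2), these are the two required identities. The map $H$ is injective because $\bar Q^*_M(g,g,a)=r_M(g)$ for any terminal action $a$ at $g$, and the goal rewards determine the task. ■

**Theorem 2** *(Negation is preserved if and only if the bounds share an optimal policy at every entry with a graded goal.)*

**Proof** Fix $(s,g,a)$ and use the notation of (3). By (1), we have $x,y\in[\ell,u]$ and $x+y=\ell+u$.

*Sufficiency.* If $g$ is not graded, then $\{x,y\}=\{\ell,u\}$ and (3) holds. Otherwise, let $\pi$ be optimal for both bounds. Its line is highest at $\ell$ and at $u$, and hence throughout $[\ell,u]$. So $f$ is affine there, and (3) follows from $x+y=\ell+u$.

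*Necessity.* Let $g$ be graded, choose $M$ with $\ell<x<u$, and assume (3). Let $L$ be the affine function that agrees with $f$ at $\ell$ and $u$. Every policy's line is at most $L$ at both endpoints, so $f\le L$ on $[\ell,u]$. Since $L(x)+L(y)=f(\ell)+f(u)$, equation (3) forces $f(x)=L(x)$.

Now let $\pi$ be optimal for $M$. The affine function $t\mapsto L(t)-c_\pi-w_\pi t$ is non-negative on $[\ell,u]$ and vanishes at the interior point $x$, so it is identically zero. Thus $\pi$ is optimal for both bounds. ■

**Theorem 3** *($H$ is an isomorphism of Boolean algebras.)*

**Proof** By (1), the complement laws give $\min\{x,y\}=\ell$ and $\max\{x,y\}=u$. So $\{x,y\}=\{\ell,u\}$, and (3) holds. Theorem 1 supplies the rest. ■

### A.2 The Two Task Families and Task Solutions

**Proposition 1** *(The condition of Theorem 2 holds in both families.)*

**Proof** Fix $(s,g,a)$. If no policy ends at $g$, then every $w_\pi$ is zero and all tasks have the same optimal policies. Suppose therefore that some policy ends at $g$.

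(i) Let $\pi$ end at $g$ as early as possible. For any goal reward $x\ge0$, its value $w_\pi x$ is non-negative and at least that of every other policy ending at $g$. The remaining policies receive $0$ or a discounted penalty, so their values are at most $0$. Hence $\pi$ is optimal for every task.

(ii) By mastery, some $\pi$ is optimal for $\mathcal M_{INF}$ and ends at $g$. Its slope $w_\pi=1$ is the largest possible, so its line remains highest as the goal reward rises from $\ell$ to $u$.

It remains to prove the claim about mastery. If $(s,a)$ is terminal, all policies generate the same episode. Otherwise, compare the rewards that follow the common first transition. A policy ending at $g$ collects at least $DR_{MIN}$. A policy ending elsewhere collects at most $DR_{MAX}+\bar R_{MIN}\le DR_{MIN}$. So some optimal policy ends at $g$. ■

**Proposition 2** *(Maximising over goals recovers $Q^*_M$.)*

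**Proof** Since $\bar R_M(s,g,a)\le R_M(s,a)$ everywhere, we have $\bar Q^*_M(s,g,a)\le Q^*_M(s,a)$ for every $g$. Conversely, start with $(s,a)$ and follow a proper optimal policy for $M$. This episode ends at some goal $g$, and for that goal its extended rewards equal its ordinary rewards. Hence $\bar Q^*_M(s,g,a)\ge Q^*_M(s,a)$. ■

### A.3 Action-Dependent Terminal Rewards

**Proposition 3** *(Assumption 1 can be replaced by (1) for the best terminal rewards.)*

**Proof** At a terminal pair $(s,a)$, the value $\bar Q^*_M(s,g,a)$ is $R_M(s,a)$ if $s=g$, and is the penalty otherwise. So all three operators are preserved at these entries, and $H$ is injective.

At a non-terminal pair, a policy that ends at $g$ can be switched to a best terminal action at $g$ without changing the rest of its episode. Applying Lemma 1 to the tasks $\hat M$ therefore gives

$$\bar Q^*_M(s,g,a)=\bar Q^*_{\hat M}(s,g,a)=f(r_M(g)).$$

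(i) The first identity in (1) holds because two maxima commute, and the second holds by hypothesis. Together with the displayed formula, these are all that the proofs of Theorems 1 and 3 need to preserve the operators. The proof of Theorem 2 needs only the third identity in addition.

(ii) Let $(s,a)$ lead to $g$, and put $z=r_{M\wedge N}(g)$ and $m=\min\{r_M(g),r_N(g)\}$. Then $z\le m$, and $f(z)=f(m)$ by hypothesis. Any policy in $\Pi$ can be modified to terminate at $g$, so by mastery some policy $\pi$ that is optimal for $M\wedge N$ ends at $g$. This policy has $w_\pi>0$ and $f(z)=c_\pi+w_\pi z$. If $z<m$, then $f(m)\ge c_\pi+w_\pi m>f(z)$, a contradiction. ■
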